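# How Many Directions Does a Transfer-Based Attack Need? A Phase Transition at $\sqrt2$ Times the Reach

Claude

*Autonomous unpublished manuscript*

This article studies transfer-based attacks (TBAs) that may perturb an input only inside a given subspace, in the manifold attack model of Chen and Liu [1]. The dimension such a subspace needs has a sharp transition when the radius of the concentration multiplier crosses $\sqrt2$ times the reach of the data manifold. Section A poses the question, states the answer, and discusses earlier work. Section B contains complete proofs. Section C treats multi-class classifiers.

## A Discussions

### A.1 How much does an attacker need to know?

In the manifold attack model, an inaccurate source model can still produce transferable adversarial examples [1, Proposition 4.7]. That source model does, however, know the data manifold exactly. Suppose instead that the attacker is handed a few directions with no guarantee of quality, such as the pixels of a patch or the gradients of some unrelated source models. We ask:

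*How many arbitrary directions does it take to span a transferable adversarial perturbation?*

**The model** Natural data lie on a compact smooth submanifold $\mathcal M\subset\mathbb R^d$ without boundary, of dimension $1\le m<d$. All distances are Euclidean, and a set is *$t$-separated* if its distinct points are at distance at least $t$. The manifold has *reach* at least $\Delta$ if every point at distance less than $\Delta$ from it has a unique nearest point on it [2]. The reach is the largest radius of a tubular neighborhood.

Given sets $A_f,B_f\subset\mathcal M$ at distance at least $2\lambda$, the classifier of [1] is $f=f_b\cdot\phi$, where

$$f_b(y)=\frac{\operatorname{dist}(y,B_f)-\operatorname{dist}(y,A_f)}{\operatorname{dist}(y,B_f)+\operatorname{dist}(y,A_f)},\qquad \phi(y)=\frac{r-\operatorname{dist}(y,\mathcal M)}{r+\operatorname{dist}(y,\mathcal M)}.$$

Here $f_b$ is the semantic classifier and $\phi$ is the concentration multiplier. The perturbation radius is $\delta<\lambda$, and $r=\alpha\delta$ for a fixed $\alpha\in(0,1)$.

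If $x\in A_f\cup B_f$ and $\|v\|\le\delta$, then $f_b$ has the same sign at $x$ and $x+v$. Hence

$$f(x)f(x+v)<0\iff \operatorname{dist}(x+v,\mathcal M)>r.\tag{A.1}$$

We call $v$ *adversarial at $x$* if $\|v\|\le\delta$ and the right-hand condition holds. This condition does not involve $f_b$, so $v$ transfers between all classifiers whose semantic sets contain $x$.

**Definition A.1** (Attack dimension)**.** The attack dimension $N$ is the least $j\le d$ with the following property. For every $m$-dimensional $\mathcal M\subset\mathbb R^d$ of reach at least $\Delta$ and every $x\in\mathcal M$, every $j$-dimensional linear subspace contains a vector that is adversarial at $x$. If no such $j$ exists, we set $N=d+1$.

By scaling, $N$ depends only on $m,d,\alpha$ and $r/\Delta$. It is nondecreasing in $r/\Delta$, since decreasing $\Delta$ admits more manifolds. Below, $\lesssim$ hides constants that depend only on $\alpha$.

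**Theorem A.2** (Phase transition)**.** *Let $0<\epsilon\le1/2$.*

1. *If $r<\Delta$, then $N=m+1$.*
2. *If $r^2=(2-\epsilon)\Delta^2$ and $\ell=\min\{\log(1/\epsilon),\log d\}$, then $m+\ell\lesssim N\lesssim m\ell$.*
3. *If $2\Delta^2\le r^2\le(2+d^{-1/2})\Delta^2$, then $m+\log d\lesssim N\lesssim m\log d$.*
4. *If $r^2=(2+\epsilon)\Delta^2$, then*
$$m+\frac{\epsilon^2d}{\log(1/\epsilon)}\lesssim N\lesssim(m+\epsilon^2d)\log(1/\epsilon).$$

For a fixed ratio $r/\Delta$, this reads as follows.

| Ratio $r/\Delta$ | Directions needed |
|---|---|
| less than $\sqrt2$ | $\Theta(m)$, independently of $d$ |
| equal to $\sqrt2$ | $\Theta(\log d)$, for fixed $m$ |
| greater than $\sqrt2$ | $\Theta(d)$ |

Below the threshold, random noise on any set of $O(m)$ pixels is a transferable attack, with no source model and no queries (Theorem B.4). Above it, an input can have adversarial examples and yet resist every attack that changes at most a small constant fraction of the pixels, even if the attacker chooses them (Proposition B.7).

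### A.2 Relation to Earlier Work

**Off-manifold adversarial examples** Chen and Liu prove that a step in a normal direction is adversarial when $r<\Delta$ [1, Proposition 4.12]. Item 1 is an immediate consequence. The other items concern radii beyond the reach, where that argument does not apply. The role of codimension is studied in [3, 4]. Shen et al. [5, Lemma D.2] estimate the distance from a noisy point to a manifold, for full-dimensional Gaussian noise below a constant multiple of the reach.

Global net arguments, as in [6], give bounds that involve the logarithm of the volume of $\mathcal M$. We assume no bound on the volume, and $\mathcal M$ may have exponentially many sheets (in $d$) near $x$.

**Low-dimensional attacks** For general classifiers with sufficiently flat decision boundaries, restricting an attack to a random $j$-dimensional subspace multiplies the required budget by about $\sqrt{d/j}$ [7]. Dohmatob et al. [8] treat subspaces that are aligned with the gradient, and Godfrey et al. [9] measure the dependence on $j$ in trained networks. Our classifiers are more special. In return, the guarantee holds for every subspace at an unchanged budget, and its threshold is exact.

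**Packings and codes** The constant $\sqrt2$ is the simultaneous packing and covering constant of $\ell_2$, determined by Swanepoel [10] using a construction of Klee [11]. The point configuration in Proposition B.7 is a finite version of theirs. We also determine how fast this constant is approached on $j$-dimensional subspaces (Remark B.9).

Our main tool is the linear programming bound of Kabatiansky and Levenshtein [12], proved by the spectral method of Barg and Nogin [13]. What we add is that the bound survives a positive semidefinite correction of the Gram matrix. It can therefore be applied to the projection of a packing onto a subspace, although the projected points need not be separated.

*Remark A.3* (Scope). The results are worst-case statements for the Euclidean norm, without box constraints on the pixels. Items 2 and 3 are tight up to constants for fixed $m$, and items 2 and 4 are tight for fixed $\epsilon$. We do not determine the joint dependence on $m$ and the logarithm in items 2 and 3, or the power of $\log(1/\epsilon)$ in item 4. ▲

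## B Complete Proofs

We use three facts about a compact smooth submanifold of reach $\tau$.

- **(R1)** Two of its points at Euclidean distance less than $2\tau$ have geodesic distance at most $\pi/2$ times their Euclidean distance [14, Theorem 1].
- **(R2)** Its sectional curvatures are at least $-2/\tau^2$ [15, Proposition A.1].
- **(R3)** Either some unit-speed geodesic has acceleration of norm $1/\tau$ at some point, or some chord of length $2\tau$ is normal to the manifold at its endpoints [15, Theorem 3.4].

We first reduce a manifold to a number of packings that does not depend on $d$.

**Lemma B.1.** *There is an absolute constant $K$ with the following property. Let $\mathcal M$ have reach at least $1$, let $0<\eta\le1$, and put $Q=(K/\eta)^m$. Let $Z$ be a maximal $\eta$-separated subset of $\mathcal M$. Then every open ball of radius $2$ centered on $\mathcal M$ contains at most $Q$ points of $Z$, and $Z$ is a union of at most $Q$ sets that are $2$-separated.*

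*Proof of Lemma B.1.* Fix $x\in\mathcal M$ and consider the points $z\in Z$ with $\|z-x\|<2$. Their open geodesic balls of radius $\eta/2$ are disjoint. By (R1), these balls lie in the geodesic ball $U$ of radius $\pi+1/2$ about $x$, and $U$ lies within geodesic distance $7$ of each such $z$.

By (R2) and the Bishop–Gromov inequality, each small ball occupies a fraction of $U$ that is at least

$$\frac{\int_0^{\eta/2}\sinh^{m-1}(\sqrt2t)\,dt}{\int_0^{7}\sinh^{m-1}(\sqrt2t)\,dt}\ge(\eta/K)^m.$$

This proves the first claim. The graph joining points of $Z$ at distance less than $2$ thus has maximum degree at most $Q-1$. Greedy coloring gives the second claim. □

For $\gamma>0$, write $\Lambda(\gamma)=\sqrt{1-(1+2\gamma)^{-2}}$.

**Lemma B.2** (Linear programming with a correction)**.** *Let $n\ge4$, let $(e_i)_{i\in I}$ be a finite family of unit vectors in $\mathbb R^n$, and let $G$ be a positive semidefinite matrix. Suppose that*

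$$\langle e_i,e_k\rangle-\sigma+G_{ik}\le\mathbf 1_{i=k}\qquad\text{for all }i,k\in I.\tag{B.1}$$

*If $h,L$ are positive integers and $\nu:=\Lambda(h/n)\cos\frac{\pi}{L+1}>\sigma$, then*

$$|I|\le\frac1{\nu-\sigma}\binom{n+h+L}{n}.$$

*Proof of Lemma B.2.* Let $\psi_0=1,\psi_1,\dots$ be the Gegenbauer polynomials with positive leading coefficients, orthonormal for the law of one coordinate of a uniform point on $S^{n-1}$. Then $\psi_l(1)^2$ is the dimension of the space of spherical harmonics of degree $l$, and

$$t\psi_l=b_{l+1}\psi_{l+1}+b_l\psi_{l-1},\qquad 4b_l^2=\frac{(2l+n-3)^2-(n-3)^2}{(2l+n-3)^2-1}\ge\Lambda(l/n)^2.$$

Call a polynomial $g$ *positive definite* if $g(\langle\cdot,\cdot\rangle)$ is a positive semidefinite kernel on $S^{n-1}$. By Schoenberg's theorem [16], these are exactly the nonnegative combinations of the $\psi_l$. By the Schur product theorem, they are closed under products.

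Put $l_*=h+L$ and consider the tridiagonal matrix of the recurrence on the indices $0,\dots,l_*$. Its largest eigenvalue $\nu_*$ has a nonnegative unit eigenvector $(v_l)$. Its last $L\times L$ block dominates, entrywise, $\Lambda(h/n)/2$ times the adjacency matrix of a path. Hence $\nu_*\ge\nu$.

Let $F=\sum_l v_l\psi_l$ and $g=F^2$. Then $g$ is nonnegative and positive definite. Its coefficient on $\psi_0$ is $\sum v_l^2=1$, so $g-1$ is also positive definite. So is

$$(t-\nu_*)g=b_{l_*+1}v_{l_*}\psi_{l_*+1}F.$$

Write $t_{ik}=\langle e_i,e_k\rangle$, multiply (B.1) by $g(t_{ik})\ge0$, and sum. The term $\sum g(t_{ik})G_{ik}$ is nonnegative, being the trace of a product of two positive semidefinite matrices. Therefore

$$|I|\,g(1)\ge\sum_{i,k}(t_{ik}-\sigma)g(t_{ik})\ge(\nu_*-\sigma)\sum_{i,k}g(t_{ik})\ge(\nu-\sigma)|I|^2.$$

Finally, Cauchy–Schwarz gives $g(1)\le\sum_{l\le l_*}\psi_l(1)^2\le\binom{n+l_*}{n}$. □

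The exponential saving $e^{-c_0n}$ in the next statement is what produces the logarithms in Theorem A.2. It must hold uniformly as $\sigma\to1$.

**Corollary B.3.** *There are absolute constants $c_0,C_0>0$ and $n_0\ge4$ such that, for $n\ge n_0$, condition (B.1) implies the following.*

1. *If $1/2\le\sigma<1$, then $|I|\le C_0e^{-c_0n}(1-\sigma)^{-1-n/2}$.*
2. *If $0<\sigma\le1/6$, then $|I|\le\sigma^{-(32\sigma^2n+7)}$.*

*Proof of Corollary B.3.* Define

$$H(\gamma)=(1+\gamma)\log(1+\gamma)-\gamma\log\gamma,\qquad D(\gamma)=-\tfrac12\log(1-\Lambda(\gamma))-H(\gamma).$$

We first show that $D$ is bounded away from zero on $\{\Lambda\ge1/2\}$. Since $1-\Lambda(\gamma)=(\sqrt{1+\gamma}-\sqrt\gamma)^2/(1+2\gamma)$, we have

$$D(0+)=0,\qquad D(\infty)=\log(2\sqrt2/e)>0.$$

With $s=1/(1+2\gamma)$,

$$D'(\gamma)=s+\frac{s}{\sqrt{1-s^2}}-\log\frac{1+s}{1-s}.$$

The right side vanishes at $s=0$ and tends to infinity as $s\to1$. Its derivative in $s$ is $(y-1)(y^2-y-1)$, where $y=(1-s^2)^{-1/2}$, and this is first negative and then positive. So $D$ first increases and then decreases as $\gamma$ grows. It follows that

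$$\xi:=\tfrac16\inf\{D(\gamma):\Lambda(\gamma)\ge1/2\}\in(0,1/2).$$

For item 1, choose $\gamma$ with $\Lambda(\gamma)=\sigma+\xi(1-\sigma)$, and set $h=\lceil\gamma n\rceil$ and $L=\lceil\xi\gamma n\rceil$. Here $\gamma$ is bounded below by a positive absolute constant, and $1-\sigma\ge\frac12(1+2\gamma)^{-2}$. Hence, for an absolute $n_0$ and all $n\ge n_0$,

$$1-\cos\frac\pi{L+1}\le\frac5{(\xi\gamma n)^2}\le\frac\xi2(1-\sigma),\qquad h+L\le(1+2\xi)\gamma n.$$

In particular, $\nu-\sigma\ge\xi(1-\sigma)/2$. Using $\binom{n+l}{n}\le e^{nH(l/n)}$ and $0<H'(\gamma)\le1/\gamma$, we get

$$\frac1n\log\binom{n+h+L}{n}\le H(\gamma)+2\xi\le-\tfrac12\log(1-\sigma)-\tfrac12\log(1-\xi)-4\xi.$$

Since $-\frac12\log(1-\xi)\le\xi$, Lemma B.2 gives item 1 with $c_0=3\xi$.

For item 2, take $h=\lceil16\sigma^2n\rceil$ and $L=2$. As $\Lambda(\gamma)\ge\sqrt\gamma$ for $\gamma\le1/2$, we have $\nu\ge2\sigma$. With $l=h+2\le16\sigma^2n+3$,

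$$\binom{n+l}{l}\le\Big(e\big(1+\tfrac1{16\sigma^2}\big)\Big)^l\le\sigma^{-2l}.$$

Lemma B.2 completes the proof. □

We can now show that a random direction in an arbitrary subspace is adversarial.

**Theorem B.4** (Random attacks)**.** *There are $C,c>0$, depending only on $\alpha$, with the following property. Let $\mathcal M$ have reach at least $\Delta$, let $x\in\mathcal M$, and let $0<\epsilon\le1/2$. Let $u$ be uniform on the unit sphere of a $j$-dimensional subspace $E$, and let $P$ be the probability that $\delta u$ is not adversarial at $x$.*

1. *If $r^2\le(2-\epsilon)\Delta^2$, then $P\le\epsilon^{-Cm}e^{-cj}$.*
2. *If $r^2\le(2+\epsilon)\Delta^2$, then $P\le\epsilon^{-C(m+\epsilon^2d)}e^{-cj}$.*

*Proof of Theorem B.4.* Fix an absolute $\theta\in(0,1/2)$ with $(1+\theta)^2(1-\theta)^{-3}\le e^{c_0}$, and put $\epsilon_0=\theta/2000$. By enlarging $C$, we may assume that $j\ge n_0$ and $\epsilon\le\epsilon_0$. Indeed, for $\epsilon>\epsilon_0$, case 1 follows from the statement for $\epsilon_0$, and the bound in case 2 exceeds $1$.

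Decrease $\Delta$ until the hypothesis on $r$ is an equality. Then rescale and translate so that $\Delta=1$ and $x=0$. Now $1\le r\le2$ and $1\le\delta\le2/\alpha$.

Take $Z$ and $Q$ from Lemma B.1 with $\eta=(1-\alpha)\epsilon/10$, and put $\rho=r+\eta$. Then

$$Q\le\epsilon^{-Cm},\qquad \rho\le\tfrac{1+\alpha}2\,\delta,\qquad\rho^2\le r^2+\epsilon/2.$$

Every point of $\mathcal M$ is within $\eta$ of $Z$. Hence

$$P\le\sum_{z\in Z}\mu(z),\qquad\mu(z):=\mathbb P\big[\|\delta u-z\|\le\rho\big].$$

Discard the points with $\mu(z)=0$. For each remaining point, write $z=p+w$ with $p\in E$ and $w\perp E$, and set

$$s=\|p\|,\qquad a=2-\|w\|^2,\qquad q=\sqrt{\rho^2-\|w\|^2}=\sqrt{a+\rho^2-2}>0.$$

The event defining $\mu(z)$ is $\|\delta u-p\|\le q$. In particular, $|s-\delta|\le q<\delta$. On this event, the angle $\beta$ between $u$ and $p$ is acute and satisfies $\max\{s,\delta\}\sin\beta\le q$. A cap of angular radius $\beta\le\pi/2$ in $S^{j-1}$ has measure at most $\sin^{j-1}\beta$. Therefore

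$$\mu(z)\le\big(q/\max\{s,\delta\}\big)^{j-1}.\tag{B.2}$$

**Step 1: points near $x$.** At most $Q$ points have $\|z\|<2$. By (B.2), they contribute at most $Q\big(\frac{1+\alpha}2\big)^{j-1}$.

The other points form at most $Q$ sets that are $2$-separated. Fix one of them, $Y$. Set $a_0=\epsilon/2$ in case 1 and $a_0=2\epsilon/\theta$ in case 2. In case 1, the inequality $q>0$ forces $a>a_0$ for every point.

**Step 2: points of $Y$ with $a\ge a_0$.** These satisfy $q^2\le(1+\theta)a$. Since $\|z\|\ge2$, they also satisfy $s^2\ge2+a\ge2a$.

Partition them according to $a\in[a_*,(1+\theta)a_*)$, where $a_*=a_0(1+\theta)^i\le2$. Within such a group, $|s-\delta|\le2\sqrt{a_*}$. Subdivide it according to $s$, using intervals of length $\theta\sqrt{a_*}$. This gives $O(\log(1/\epsilon))$ cells in all.

Fix a nonempty cell, let $S$ be the supremum of $s$ on it, and put

$$\sigma=1-(1-\theta)a_*/S^2\in[1/2,1).$$

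For $z,z'$ in the cell, let $t=\langle p/s,p'/s'\rangle$. Separation gives

$$\begin{aligned}4-4\cdot\mathbf 1_{z=z'}\le\|z-z'\|^2&=(s-s')^2+2ss'(1-t)+4-a-a'-2\langle w,w'\rangle\\&\le4+2S^2(\sigma-t)-2\langle w,w'\rangle.\end{aligned}$$

Since $S^2\ge2$, the unit vectors $p/s\in E$ satisfy (B.1) with $G_{zz'}=\langle w,w'\rangle/S^2$. By Corollary B.3 *in dimension $j$*, the cell has at most $C_0e^{-c_0j}(1-\sigma)^{-1-j/2}$ points.

Within the cell, $s\ge(1-\theta)S$, so

$$\frac{q^2}{s^2}\le\frac{(1+\theta)^2}{(1-\theta)^3}(1-\sigma)\le e^{c_0}(1-\sigma).$$

By (B.2), the cell contributes at most $C_0(1-\sigma)^{-3/2}e^{-c_0j/2}$. As $S\le2\delta$, we have $1-\sigma\ge a_0/(8\delta^2)$. Summing over the cells gives

$$\sum_{z\in Y:\,a\ge a_0}\mu(z)\le C\epsilon^{-2}e^{-c_0j/2}.\tag{B.3}$$

Multiplying by $Q$ and adding Step 1 proves case 1.

**Step 3: points of $Y$ with $a<a_0$, in case 2.** Put $R^2=2a_0$. These points satisfy $q\le R$ and $1\le\|w\|^2\le2+R^2$. Our choice of $\epsilon_0$ ensures that $4R\le\delta$ and $\epsilon\le82R^2\le1/6$.

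Take a maximal $8R$-separated subset of the sphere of radius $\delta$ in $E$. By volume comparison, it has at most $(1+\delta/(4R))^j\le(\delta/(2R))^j$ points. Assign each $z$ to a point $y$ of this set with $\|p-y\|\le9R$. Then

$$1\le\|z-y\|^2\le2+82R^2.$$

If $z\ne z'$ are assigned to the same $y$, separation shows that the cosine of the angle between $z-y$ and $z'-y$ is at most $82R^2$. Apply item 2 of Corollary B.3 *in dimension $d$*, with $G=0$. At most $\epsilon^{-C(1+\epsilon^2d)}$ points are assigned to each $y$.

Each of them has $\mu(z)\le(R/\delta)^{j-1}$. Their total contribution is thus at most

$$(\delta/R)\,2^{-j}\,\epsilon^{-C(1+\epsilon^2d)}.$$

Adding (B.3), multiplying by $Q$, and adding Step 1 proves case 2. □

We turn to the lower bounds. The next two lemmas convert a point configuration into a connected manifold. By *curvature* we mean the norm of the second fundamental form.

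**Lemma B.5** (Joining planes)**.** *Let $d\ge2m+1$. Let $P_i=x_i+V_i$ be finitely many affine $m$-planes in $\mathbb R^d$, with $\operatorname{dist}(P_i,P_k)>2$ and $V_i\cap V_k=\{0\}$ for $i\ne k$. For all $R,\kappa>0$, there is a smoothly embedded $m$-sphere of reach at least $1$ and curvature at most $\kappa$ that coincides with $\bigcup_iP_i$ in the ball of radius $R$ about $0$.*

*Proof of Lemma B.5.* Choose disjoint closed discs $D_i\subset S^m$. Identify $D_i$ with the ball of radius $4$ in $V_i$, and let $\iota$ be the resulting map into $\mathbb R^d$. The set $\{\|y\|>3\}$ is $(d-2)$-connected, so $\iota$ extends smoothly to $S^m$, with the rest of the sphere mapped into this set. Since $d\ge2m+1$, Whitney's general position theorem lets us perturb $\iota$ outside the discs so that it is an immersion whose only multiple point is the origin.

Let $\chi$ be a smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define $\iota_L(v)=v+\chi(\|v\|)x_i/L$ on $D_i$, and $\iota_L=\iota$ elsewhere. Then $\iota_L\to\iota$ in $C^2$ as $L\to\infty$. For large $L$, the map $L\iota_L$ is therefore an immersion of curvature $O(1/L)$, and its image coincides with $\bigcup_iP_i$ in the ball of radius $R$.

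We claim that, for large $L$, no two distinct parameters give a chord of $L\iota_L$ that has length at most $2$ and is normal at an endpoint. A chord of length zero counts as normal. Otherwise, take such pairs along a sequence $L\to\infty$ and pass to limits $\zeta,\zeta'\in S^m$. Then $\iota(\zeta)=\iota(\zeta')$, and there are two cases.

- If $\zeta=\zeta'$, the chords of $\iota_L$, divided by the distance between their parameters, converge along a subsequence to a nonzero tangent vector. This contradicts normality.
- If $\zeta\ne\zeta'$, they are the centers of two different discs. The endpoints then eventually lie on different planes $P_i$, at distance greater than $2$.

This proves the claim. Thus $L\iota_L$ is an embedding for large $L$, and (R3) shows that its image has reach at least $1$. □

**Lemma B.6** (Realizing a configuration)**.** *Let $\mathcal E$ be a finite family of $j$-dimensional subspaces of $\mathbb R^d$. Let $z_0=0,z_1,\dots,z_n$ be $2$-separated points of $\mathbb R^d\oplus\mathbb R^n$, written $z_i=p_i+w_i$, with each $p_i$ in a member of $\mathcal E$. Suppose that, for each $E\in\mathcal E$, every $y\in E$ with $\|y\|\le\delta$ is within $\rho$ of some $z_i$ with $p_i\in E$. Let $0<\eta\le1/16$, and assume that*

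$$d\ge C_1\eta^{-2}\big(m+j+\log((n+1)|\mathcal E|)\big),\tag{B.4}$$

*where $C_1$ is a sufficiently large absolute constant. Then there is an embedded $m$-sphere $\mathcal M\subset\mathbb R^d$ through $0$, with reach at least $1$ and arbitrarily small curvature, such that*

1. *$\operatorname{dist}(y,\mathcal M)\le(1+4\eta)\rho$ for all $y\in\bigcup\mathcal E$ with $\|y\|\le\delta$, and*
2. *$\operatorname{dist}(y_*,\mathcal M)\ge(1-2\eta)\delta$ for some $y_*\in\mathbb R^d$ with $\|y_*\|=\delta$.*

*Proof of Lemma B.6.* Form the orthogonal sum $\mathcal H=\mathbb R^n\oplus V_0\oplus\dots\oplus V_n\oplus\mathbb Re$, where $\dim V_i=m$ and $\|e\|=1$. Let $\Gamma:\mathcal H\to\mathbb R^d$ have independent centered Gaussian entries of variance $1/d$. Define $T(p+h)=p+\Gamma h$ on $\mathbb R^d\oplus\mathcal H$.

Consider all pairs of subspaces

$$U=E+E'\quad(E,E'\in\mathcal E),\qquad W=\operatorname{span}(w_i,w_k,e)+V_i+V_k.$$

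For a standard Gaussian $n_1\times n_2$ matrix, each of the singular value bounds $s_{\max}\le\sqrt{n_1}+\sqrt{n_2}+t$ and $s_{\min}\ge\sqrt{n_1}-\sqrt{n_2}-t$ fails with probability at most $e^{-t^2/2}$ [17, Theorem II.13]. Take $t=\eta\sqrt d/8$. By (B.4) and a union bound, some $\Gamma$ has the following two properties for all these pairs. The singular values of $\Gamma|_W$ lie in $[1-\eta/4,1+\eta/4]$, and its composition with the projection onto $U$ has norm at most $\eta/4$. Expanding $\|p+\Gamma h\|^2$ gives

$$(1-\eta)\|z\|\le\|Tz\|\le(1+\eta)\|z\|\qquad(z\in U\oplus W).$$

Set $P_i=(1+2\eta)T(z_i+V_i)$. These are $m$-planes whose direction spaces meet pairwise only in $0$. Their mutual distances are at least $2(1+2\eta)(1-\eta)>2$, and $0\in P_0$.

For $y$ as in item 1, apply the covering hypothesis to $y/(1+2\eta)$. Since $T$ fixes this point, some $P_i$ is within $(1+2\eta)(1+\eta)\rho\le(1+4\eta)\rho$ of $y$.

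Let $y_*=\delta\,Te/\|Te\|$. Since $e$ is orthogonal to every $z_i+V_i$, the distance from $y_*$ to each $P_i$ is at least $\delta(1-\eta)/(1+\eta)\ge(1-2\eta)\delta$. Both conclusions now follow from Lemma B.5 with $R=2\delta+2\rho$. □

**Proposition B.7** (Above the threshold)**.** *There is $c=c(\alpha)>0$ with the following property. Let $r^2=(2+\epsilon)\Delta^2$ with $0<\epsilon\le1/2$. Let $\mathcal E$ be a family of $j$-dimensional subspaces such that*

$$m+j\log(1/\epsilon)+\log|\mathcal E|\le c\,\epsilon^2d.$$

*Then some embedded $m$-sphere of reach at least $\Delta$ and arbitrarily small curvature has a point at which adversarial vectors exist, but none of them lies in $\bigcup\mathcal E$.*

*Proof of Proposition B.7.* Let $\Delta=1$. For each $E\in\mathcal E$, take a maximal $(\sqrt\epsilon/2)$-separated subset of $\{y\in E:\sqrt2\le\|y\|\le\delta\}$. List all these points as $p_1,\dots,p_n$, so that $n\le|\mathcal E|(1+4\delta/\sqrt\epsilon)^j$.

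Let $w_1,\dots,w_n\in\mathbb R^n$ be orthogonal vectors of norm $\sqrt2$. The points $z_i=p_i+w_i$, together with $z_0=0$, are $2$-separated. They satisfy the covering hypothesis of Lemma B.6 with $\rho^2=2+\epsilon/4$, where $z_0$ covers the points of norm less than $\sqrt2$.

Take $\eta=(1-\alpha)\epsilon/40$. Then $(1+4\eta)\rho<r<(1-2\eta)\delta$, and (B.4) holds if $c$ is small enough. Lemma B.6 gives the result. □

To obtain the statement about pixels in Section A.1, let $\mathcal E$ consist of all $j$-dimensional coordinate subspaces. Since $\log|\mathcal E|\le j\log(ed/j)$, the proposition applies whenever $m,j\le c'(\alpha,\epsilon)\,d$.

Orthogonal vectors $w_i$ cannot bring the radius down to $\sqrt2$. To reach and pass this value, we give nearby points a small negative correlation.

**Proposition B.8** (Just below the threshold)**.** *There is $C=C(\alpha)$ such that the following holds for every $j\ge1$. If $r^2\ge(2-7^{-j}/8)\Delta^2$ and $d\ge Cm\,100^j$, then $N>j$.*

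*Proof of Proposition B.8.* Put $a=7^{-j}/8\le1/56$. By monotonicity and scaling, assume that $\Delta=1$ and $r^2=2-a$. Fix a $j$-dimensional subspace $E$, and let $p_1,\dots,p_n$ be a maximal $\sqrt a$-separated subset of the annulus

$$\{y\in E:2+4a\le\|y\|^2\le(\delta+2)^2\}.$$

Volume comparison gives $\log(n+1)\lesssim j^2$.

Join distinct $i,k$ when $\|p_i-p_k\|^2<8a$, and let $J$ be the adjacency matrix of this graph. Its degrees are at most $(1+2\sqrt8)^j\le7^j$. Thus $(2-4a)\mathrm{Id}-4aJ$ is diagonally dominant, and it is the Gram matrix of some $w_1,\dots,w_n\in\mathbb R^n$.

Put $z_i=p_i+w_i$ and $z_0=0$. These points are $2$-separated:

- $\|z_i\|^2\ge(2+4a)+(2-4a)=4$ for $i\ge1$;
- $\|w_i-w_k\|^2=4$ for adjacent indices;
- $\|z_i-z_k\|^2\ge8a+(4-8a)=4$ for distinct nonadjacent indices.

Let $\rho^2=2-2a$, and let $y\in E$ have norm at most $\delta$. If $\|y\|\le\rho$, then $z_0$ covers it. Otherwise, $y$ is within $3a$ of the annulus, and so within $\sqrt a+3a\le\sqrt{2a}$ of some $p_i$. In that case, $\|y-z_i\|^2\le2a+(2-4a)=\rho^2$.

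Apply Lemma B.6 with $\mathcal E=\{E\}$ and $\eta=a/40$, for which $(1+4\eta)\rho<r$. Condition (B.4) holds because $(m+j^2)49^j\lesssim m\,100^j$. No vector of $E$ is adversarial at $0$ for the resulting manifold. □

*Proof of Theorem A.2.* We always have $N\ge m+1$. To see this, take a round $m$-sphere of large radius $L$ and let $E$ be a tangent space. Perturbations in $E$ stay within $\delta^2/(2L)<r$ of the sphere.

If $r<\Delta$, every $(m+1)$-dimensional subspace contains a unit normal $u$ at $x$. For $r<t<\min\{\delta,\Delta\}$, we have $\operatorname{dist}(x+tu,\mathcal M)=t$, as in [1, Proposition 4.12]. This proves item 1.

For the upper bounds, note that a subspace contains an adversarial vector as soon as the bound in Theorem B.4 is less than $1$. Case 1 of that theorem gives $N\lesssim m\log(1/\epsilon)$ in item 2, and case 2 gives the upper bound in item 4. Case 2 with $\epsilon=d^{-1/2}$ gives $N\lesssim m\log d$ in items 2 and 3. If the required dimension exceeds $d$, or if $d<4$, these bounds follow from $N\le d+1$.

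For the lower bound in item 2, if $m>\sqrt d$, then $N>m\gtrsim\log d$. If $m\le\sqrt d$, Proposition B.8 applies to every integer $1\le j\le c'\ell$, for a small $c'=c'(\alpha)$. Hence $N\gtrsim\ell$ in both cases. Taking $\epsilon=1/d$ and using monotonicity gives the lower bound in item 3.

In item 4, let $c$ be as in Proposition B.7. If $m>c\epsilon^2d/2$, the bound follows from $N>m$. Otherwise, that proposition with $|\mathcal E|=1$ gives $N>j$ for every integer $j\le c\epsilon^2d/(2\log(1/\epsilon))$. Combining these estimates with $N>m$ completes the proof. □

*Remark B.9* (The rate of approach to the constant of [10]). Let $\rho_j$ be the infimum of the radii $\rho$ such that balls of radius $\rho$ about some $2$-separated subset of $\ell_2$ cover a $j$-dimensional subspace. Then

$$2-\rho_j^2=e^{-\Theta(j)}\qquad(j\to\infty).$$

The construction in Proposition B.8, applied to a net of the whole subspace and without $z_0$, gives $\rho_j^2\le2-3\cdot7^{-j}/8$. Conversely, suppose that a covering has $\rho^2\le2-\epsilon/2$ with $\epsilon\le1/2$, and consider the sphere of radius $\delta=4$ in the subspace. Every center whose ball meets it has norm at least $2$. Step 2 of Theorem B.4 does not use the ambient dimension, so (B.3) gives $1\le C\epsilon^{-2}e^{-c_0j/2}$. ▲

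## C Analyses for Multi-Class Classifiers

Let $A_f^1,\dots,A_f^k\subset\mathcal M$ be at mutual distance at least $2\lambda$. The multi-class model of [1, Appendix C] predicts the class with the largest score $f^{(i)}=f_b^{(i)}\cdot\phi$, where

$$f_b^{(i)}(y)=1-\frac{2\operatorname{dist}(y,A_f^i)}{\sum_{l=1}^k\operatorname{dist}(y,A_f^l)}.$$

The next proposition replaces (A.1).

**Proposition C.1.** *Let $x\in A_f^i$ and $\|v\|\le\delta<\lambda$. At $x+v$, class $i$ has the unique largest score if $\operatorname{dist}(x+v,\mathcal M)<r$, and the unique smallest score if $\operatorname{dist}(x+v,\mathcal M)>r$.*

*Proof of Proposition C.1.* For $l\ne i$,

$$\operatorname{dist}(x+v,A_f^i)\le\delta<2\lambda-\delta\le\operatorname{dist}(x+v,A_f^l).$$

So $f_b^{(i)}(x+v)$ is the unique largest semantic score. Multiplication by $\phi(x+v)$ preserves the order of the scores in the first case and reverses it in the second. □

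All our lower-bound constructions keep the permitted perturbations at distance strictly less than $r$ from $\mathcal M$. The bounds of Theorem A.2 therefore hold for any number of classes and any rule for breaking ties. Below the threshold, the attack also need not depend on the input.

**Corollary C.2** (A universal transferable perturbation)**.** *Let $r^2\le(2-\epsilon)\Delta^2$ with $0<\epsilon\le1/2$. Let $\mathcal D$ be any distribution on $\mathcal M$, and let $0<\beta<1$. Let $E$ be any subspace of dimension at least*

$$C(\alpha)\big(m\log(1/\epsilon)+\log(1/\beta)\big),$$

*and draw $v$ uniformly from the sphere of radius $\delta$ in $E$. With probability at least $1-\beta$, there is a set $X\subset\mathcal M$ with $\mathcal D(X)\ge1-\beta$ such that the following holds. For every semantic classifier $f_b$, with any number $k\ge2$ of classes, adding $v$ changes the prediction of $f_b\cdot\phi$ at every point of $X\cap\bigcup_iA_f^i$.*

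*Proof of Corollary C.2.* Let $X$ be the set of points at which $v$ is adversarial. By Theorem B.4, each $x\in\mathcal M$ lies outside $X$ with probability at most $\beta^2$. Fubini's theorem and Markov's inequality give $\mathcal D(X)\ge1-\beta$ with probability at least $1-\beta$. The set $X$ does not depend on $f_b$, so Proposition C.1 applies to all these classifiers at once. □
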